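# Global information in p-resistances on both sides of the phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alamgir and von Luxburg showed that the p-resistance of a large geometric graph in $\mathbb R^d$ is dominated by its global part if $p<p^*=1+1/(d-1)$ and degrees grow sub-polynomially, and by its local part if $p>1+1/(d-2)$ and degrees diverge. We determine the order of both parts for all $p>1$, all $d\ge2$ and all degree scales. This closes the gap and settles the critical case. Our main result goes further: global information is not lost at any $p$. On ε-graphs, nearest neighbor graphs and lattices, the p-resistance is the sum of two local one-point terms and a rescaled two-point term that converges to a continuum limit. This limit detects bottlenecks and determines the sampling density. The one exception is the nearest neighbor graph at $p=p^*$, where the limit does not depend on the density.

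## 1 Introduction

The resistance distance is widely used to compare vertices of a similarity graph. On large geometric graphs, however, it is close to a function of the two degrees (von Luxburg et al., 2010). As a remedy, Alamgir and von Luxburg (2011) proposed the p-resistances, in which a flow is charged by its $p$-th power. Their main theorem is a phase transition in dimension $d>2$. For $p<p^*$ and sub-polynomial degrees, most of the resistance comes from edges away from the endpoints. For $p>p^{**}=1+1/(d-2)$ and diverging degrees, the resistance is asymptotic to $d_s^{1-p}+d_t^{1-p}$. They read the second case as a complete loss of global information, and recommended $p\approx p^*$.

Our first result completes this phase diagram with matching upper and lower bounds. The only critical exponent is $p^*$. At $p^*$ there is a further transition, at degree $(\log n)^{d-1}$.

Second, we identify what lies beneath the local terms. For every $p>1$, subtracting one local quantity for each endpoint leaves a remainder with a deterministic scaling limit. Above $p^*$ the subtracted terms exceed the remainder by at least a power of the inverse edge length. They are also random, and the problem is nonlinear, so estimates with relative error $o(1)$ are not enough. We use instead a decoupling inequality that holds on every geometric graph.

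Third, we show in Section 5 what the limit reveals about the data. Section 6 compares our results with earlier work and credits the tools we use.

## 2 Intuition and main results

Fix $p>1$ and let $q=p/(p-1)$. For disjoint vertex sets $S,T$ of an unweighted graph $G=(V,E)$, put
$$R_p(S,T)=\min\Big\{\sum_{e\in E}|i_e|^p \;\Big|\; i\text{ is a unit flow from }S\text{ to }T\Big\}.$$
We study geometric graphs with $n$ vertices in a domain $\Omega\subset\mathbb R^d$, $d\ge2$. Their connection radius is of order $r\to0$, and their degrees $d_s$ are of order $\tau\asymp nr^d$. Precise assumptions are in Section 4. A subset of $\mathbb R^d$ is identified with the vertices it contains. Set
$$p^*=\frac d{d-1},\qquad \beta=(d-1)(p-p^*)=\frac{d-q}{q-1},\qquad \kappa_n=\tau^{-2(p-1)}r^{\beta}.$$

Following Alamgir and von Luxburg, fix $C_0$ so that $B(s,C_0r)$ contains all neighbors of $s$. Then $R_p^{local}(s,t)$ is the cost of the optimal flow on the edges inside $B(s,C_0r)$ and inside $B(t,C_0r)$, and $R_p^{global}=R_p-R_p^{local}$.

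The flow pays about $\tau^{1-p}$ to leave $s$. It then pays about $\kappa_n\ell^{-\beta}$ to travel from distance $\ell$ to distance $2\ell$. The sign of $\beta$ decides whether small or large scales cost more. In either case the macroscopic scales cost about $\kappa_n$. To isolate them, we must show that the cost near $s$ is independent of the destination up to an error $o(\kappa_n)$. The following quantity turns out to be the right one to subtract.

**Definition 1 (Escape resistance).** For $\ell>0$ let $R^{esc}_\ell(s)=R_p(s,V\setminus B(s,\ell))$.

It depends only on the edges that meet $B(s,\ell)$.

**Theorem 2 (Complete phase diagram).** *Let the general assumptions of Section 4 hold, and let $K\subset\Omega$ be compact. Uniformly over vertices $s,t\in K$ with $|s-t|/r$ sufficiently large,*
$$R_p^{local}(s,t)\asymp\tau^{1-p},$$
$$R_p^{global}(s,t)\;\asymp\; R_p(s,t)-d_s^{1-p}-d_t^{1-p}\;\asymp\;\tau^{-2(p-1)}\sum_{1\le k\le|s-t|/r}k^{-1-\beta}.$$
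*In particular, if $|s-t|$ is bounded below, the ratio $R_p^{global}/R_p^{local}$ behaves as follows.*

| | order of the ratio | tends to $\infty$ iff | tends to $0$ iff |
|---|---|---|---|
| $p<p^*$ | $(nr^q)^{1-p}$ | $\tau\ll n^{1-d/q}$ | $\tau\gg n^{1-d/q}$ |
| $p=p^*$ | $\tau^{-1/(d-1)}\log(1/r)$ | $\tau\ll(\log n)^{d-1}$ | $\tau\gg(\log n)^{d-1}$ |
| $p>p^*$ | $\tau^{1-p}$ | never | $\tau\to\infty$ |

The next theorem is our main result. The *standard models* are ε-graphs and nearest neighbor graphs of degree $\gg\log n$, and cubic lattices. They are defined in Section 4.2, together with the continuum resistance $\mathcal R$ between sets.

**Theorem 3 (Global information survives for every p).** *In each standard model the following holds almost surely. Let $p>1$ and $\ell>0$. Let $x\ne y$ be points of $\Omega$ at distance more than $\ell$ from $\partial\Omega$, and let $s=s_n\to x$ and $t=t_n\to y$ be vertices.*

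1. *With $B_x=B(x,\delta)$ and $B_y=B(y,\delta)$, the limit*
$$W_\ell(x,y)=\lim_{\delta\to0}\Big[\mathcal R(B_x,B_y)-\mathcal R\big(B_x,\Omega\setminus B(x,\ell)\big)-\mathcal R\big(B_y,\Omega\setminus B(y,\ell)\big)\Big]$$
*exists, is finite and is continuous in $(x,y)$. Locally uniformly in $(x,y)$,*
$$R_p(s,t)=R^{esc}_\ell(s)+R^{esc}_\ell(t)+\kappa_n\big(W_\ell(x,y)+o(1)\big).$$

2. *If $p<p^*$, then $\mathcal R(x,y):=\lim_{\delta\to0}\mathcal R(B_x,B_y)$ lies in $(0,\infty)$, and*
$$R_p(s,t)=d_s^{1-p}+d_t^{1-p}+\kappa_n\big(\mathcal R(x,y)+o(1)\big).$$

For $p\ge p^*$, Theorem 2 gives $R_p(s,t)/\kappa_n\to\infty$. Hence $R_p(s,t)$ is asymptotic to $R^{esc}_\ell(s)+R^{esc}_\ell(t)$, however small the fixed radius $\ell$ is. So the raw p-resistance is already degenerate at $p^*$, even when $R_p^{global}$ dominates.

On the other hand, the local terms cancel exactly in the four-point difference
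$$\kappa_n^{-1}\big[R_p(s_1,s_3)+R_p(s_2,s_4)-R_p(s_1,s_2)-R_p(s_3,s_4)\big].\tag{1}$$
By Theorem 3, this expression converges for every $p>1$ whenever the $s_i$ tend to four distinct points of $\Omega$.

## 3 Flows and potentials

Let $G$ be finite and connected. For an oriented edge $e=(x,y)$ write $\nabla u(e)=u(x)-u(y)$. Let $\psi(a)=|a|^{q-2}a$, and let $\sum'$ denote $\tau^{-2}$ times a sum over edges. Put
$$\mathcal E(u;S)=\sum\nolimits'_{e\subset S}|\nabla u|^q,\qquad \mathcal E(u)=\mathcal E(u;V),\qquad \widehat R=\tau^{2(p-1)}R_p.$$
For probability measures $\mu,\nu$ on $V$, define $R_p(\mu,\nu)$ using flows with divergence $\mu-\nu$. Then
$$\widehat R(\mu,\nu)=\max_u\big\{p\langle\mu-\nu,u\rangle-(p-1)\mathcal E(u)\big\}.\tag{2}$$
Indeed, Young's inequality gives "$\ge$". The maximizer is unique up to constants and is characterized by
$$\sum\nolimits'\psi(\nabla u)\nabla\varphi=\langle\mu-\nu,\varphi\rangle\quad\text{for all }\varphi.\tag{3}$$
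The flow $i=\tau^{-2}\psi(\nabla u)$ then gives equality, and $\widehat R(\mu,\nu)=\mathcal E(u)=\langle\mu-\nu,u\rangle$.

We call $u$ the *potential* with source $\mu$ and sink $\nu$. Its *poles* are the vertices charged by $\mu$ or $\nu$. A function $u$ is *subharmonic* at $x$ if $\sum_{y\sim x}\psi(u(x)-u(y))\le0$. It is *superharmonic* if $-u$ is subharmonic, and *harmonic* if it is both.

**Proposition 4 (Basic properties).** *Let $u,v$ be potentials.*

(a) *The truncation of $u$ to an interval $[a,b]$ has energy at most $b-a$. In particular, $\mathcal E(u;S)\le\operatorname{osc}_Su$.*

(b) *For $\theta\ge0$ and $c\in\mathbb R$, summing over the edges that leave $\{u-\theta v>c\}$,*
$$\sum\nolimits'|\psi(\nabla u)-\psi(\theta\nabla v)|\le1+\theta^{q-1}.$$

(c) *A function subharmonic on $U\subsetneq V$ is bounded on $U$ by its maximum over the outer neighbors of $U$. The same holds for $\pm(u-v)$ if $u,v$ have the same sink and their sources vanish on $U$.*

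(d) *If $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$ and $u_\theta$ is the potential of $(\mu,\nu_\theta)$, then $\frac{d}{d\theta}\widehat R(\mu,\nu_\theta)=-p\langle\nu_1-\nu_0,u_\theta\rangle$.*

(e) *For disjoint sets, $\widehat R(S,T)$ is the minimum of $\widehat R(\mu,\nu)$ over $\mu$ on $S$ and $\nu$ on $T$, and*
$$\widehat R(S,T)=\max_{h,\;g|_S=h,\;g|_T=0}\{ph-(p-1)\mathcal E(g)\}=\Big(\min_{g|_S=1,\;g|_T=0}\mathcal E(g)\Big)^{1-p}.$$
*The maximizer is a nonnegative potential with source on $S$ and sink on $T$.*

(f) *If $u\ge b$ on $S$ and $u\le a$ on $T$, then $\widehat R(S,T)\ge b-a$.*

*Proof.* For (a), test (3) with the truncation. For (b), test the equations for $u$ and $\theta v$ with the indicator of the set and subtract. All edge terms have the same sign. For (c), test with the excess over the boundary maximum, restricted to $U$. Part (d) follows from (2) and uniqueness of the maximizer.

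In (e), the first claim is the definition of a flow between sets. By truncation, the maximizer $g$ takes values in $[0,h]$. Its divergence is therefore nonnegative on $S$, nonpositive on $T$ and zero elsewhere. Varying $h$ shows that the total source is one. So $g$ is the potential of one admissible pair $(\mu,\nu)$, and it is a competitor in (2) for all the others. Optimizing over $h$ gives the last expression. Finally, (f) follows from (a) and (e). □

Adding maximizers whose gradients live on disjoint edge sets gives a lower bound on a resistance. We call this the *series law*.

## 4 Decoupling in geometric graphs and the proof of Theorem 3

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected. The *cells* are the cubes $r(z+[0,1)^d)$, $z\in\mathbb Z^d$.

**General assumptions.** *The graphs $G_n$ have their vertices in $\Omega$. There are $r=r_n\to0$, $\tau=\tau_n\ge1$ and a constant $\Lambda$ such that:*

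1. *Every cell has at most $\Lambda\tau$ vertices, and every cell contained in $\Omega$ has at least $\tau/\Lambda$.*
2. *Distinct vertices in the same cell, or in cells sharing a face, are adjacent.*
3. *No edge is longer than $\Lambda r$.*

This is a cell version of the assumptions of Alamgir and von Luxburg. It makes explicit that interior cells are occupied, which their Proposition 9 also uses. It requires nothing of $\partial\Omega$. We always work in the connected component containing the region under discussion. For large $n$, one component contains all vertices of any given compact subset of $\Omega$.

### 4.1 The decoupling inequality

**Theorem 5 (Decoupling).** *Under the general assumptions there are $C,\gamma>0$, depending only on $d,p,\Lambda$, with the following property. Let $B(z,\ell)\subset\Omega$ and $r\le\delta\le\ell/C$. Let $S,S'\subset B(z,\delta)$ and $T,T'\subset V\setminus B(z,\ell)$ be nonempty vertex sets in one component. Then*
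$$\big|R_p(S,T)-R_p(S,T')-R_p(S',T)+R_p(S',T')\big|\le\frac{C\,\kappa_n\,\ell^{-\beta}}{(\log(\ell/\delta))^{\gamma}}.$$

The bound is deterministic and uniform in the degree. It allows $S$ to be a single vertex and $S'$ a whole ball, although $R_p(S,T)-R_p(S',T)$ may then be much larger than $\kappa_n$.

The idea of the proof is to compare two potentials with different sources near $z$. Their quotient must be nearly constant on some annulus between the radii $\delta$ and $\ell$. Both potentials carry unit flux, so the constant is close to one. Agreement of the flows on this single annulus then propagates outwards. The full proof, and that of Theorem 2, are in the supplementary material.

### 4.2 Applications

In the three standard models, $\Omega$ has Lipschitz boundary. In the two random models, the vertices are drawn i.i.d. from a density $f$ that is continuous and positive on $\overline\Omega$. Put $\sigma=\frac12\int_{B(0,1)}|z_1|^q\,dz$.

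**ε-graphs.** Points within distance $\varepsilon$ are joined, where $\varepsilon\to0$ and $n\varepsilon^d/\log n\to\infty$. Put $\rho=1$ and $w=f^2$.

**Nearest neighbor graphs.** We take the symmetric or mutual $k_n$-nearest neighbor graph, where $k_n/n\to0$ and $k_n/\log n\to\infty$. Define $\varepsilon$ by $n\operatorname{vol}B(0,\varepsilon)=k_n$. Put $\rho=f^{-1/d}$ and $w=f^{1-q/d}$.

In both cases $w=f^2\rho^{d+q}$, and we set $F(x,\xi)=\sigma w(x)|\xi|^q$.

By Bernstein's inequality and Borel–Cantelli, the following holds almost surely for every $\eta\in\{1,\frac12,\frac13,\dots\}$. Uniformly over the cubes $P$ of the grid of side $\eta\varepsilon$,
$$\#(V\cap P)=n\int_{P\cap\Omega}f+o(n\varepsilon^d).\tag{4}$$
We work on this event. Approximating balls by cubes shows that the connection radius is of order $\varepsilon$ throughout $\Omega$, and equals $(\rho(x)+o(1))\varepsilon$ locally uniformly. So the general assumptions hold for large $n$, with $r$ a small multiple of $\varepsilon$ and $\tau\asymp n\varepsilon^d$. We fix the constant in $\tau$ so that $\kappa_n=(n^2\varepsilon^{d+q})^{1-p}$.

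**Lattices.** Here $V=\Omega\cap\varepsilon\mathbb Z^d$ with nearest neighbor edges, $r=\varepsilon$, $\tau=1$ and $F(x,\xi)=\sum_i|\xi_i|^q$.

In each model define
$$\mathcal R(S,T)=\Big(\inf\Big\{\int_\Omega F(x,\nabla\varphi)\,dx\;\Big|\;\varphi\in W^{1,q}(\Omega),\ \varphi|_S=1,\ \varphi|_T=0\Big\}\Big)^{1-p}.$$
The next statement is a routine variational limit of the kind developed by García Trillos and Slepčev (2016) and Slepčev and Thorpe (2019). The supplement includes a proof.

**Proposition 6 (Resistance between fixed sets).** *Let $S$ be a ball with closure in $\Omega$. Let $T$ be such a ball, or the complement in $\Omega$ of one, with $\operatorname{dist}(S,T)>0$. If $S_n,T_n$ arise by moving the centers by $o(1)$, then $R_p(S_n,T_n)/\kappa_n\to\mathcal R(S,T)$.*

**Proof of Theorem 3.** *Part (1).* Fix a small $\delta$. Put $S=B(s,\delta)$, $T=B(t,\delta)$, $O_s=V\setminus B(s,\ell)$ and $O_t=V\setminus B(t,\ell)$. Apply Theorem 5 at $s$ and then at $t$, with outer radius $\min(\ell,|x-y|/2)$:
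$$R_p(s,t)-R_p(s,O_s)=R_p(S,t)-R_p(S,O_s)+O(\kappa_n\omega_\delta),$$
$$R_p(S,t)-R_p(t,O_t)=R_p(S,T)-R_p(T,O_t)+O(\kappa_n\omega_\delta).$$
Here $\omega_\delta$ is independent of $n$ and tends to $0$ with $\delta$.

Add the two lines and use Proposition 6. Both the upper and the lower limit of
$$\kappa_n^{-1}\big[R_p(s,t)-R^{esc}_\ell(s)-R^{esc}_\ell(t)\big]$$
lie within $O(\omega_\delta)$ of the bracket in the definition of $W_\ell$. Letting $\delta\to0$ shows that the limit in $n$ and the limit in $\delta$ both exist, are finite and agree. This holds for all sequences $s_n\to x$, $t_n\to y$, and the vertices become dense. Hence $W_\ell$ is continuous and the convergence is locally uniform.

*Part (2).* Here $\beta<0$. Inequality (10) of the supplement states that
$$0\le R_p(s,t)-d_s^{1-p}-d_t^{1-p}-R_p(S,T)\le C\kappa_n\delta^{-\beta}.$$
Let $n\to\infty$ and then $\delta\to0$. The limit is positive because $\mathcal R(B_x,B_y)$ increases as $\delta$ decreases. □

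## 5 Clusters and density

For $x\in\Omega$, a unit vector $e$ and $L>2$, let $X_h(x)$ be the limit of (1) when $s_1,s_2,s_3,s_4$ tend to
$$x,\qquad x+he,\qquad x+Lhe,\qquad x+(L+1)he.$$

**Theorem 7 (Content of the limit).** *Let $p>1$. There are $C,c>0$, depending only on $d,p,\Lambda$, such that the following holds in the standard models.*

1. *If $B(x,C\ell)$ and $B(y,C\ell)$ are disjoint subsets of $\Omega$, then*
$$0\le W_\ell(x,y)-\mathcal R\big(B(x,2\ell),B(y,2\ell)\big)\le C\ell^{-\beta}.$$
2. *If $L\ge C$, then $X_h(x)\ge ch^{-\beta}$ for small $h$. In the random models there is $c_*=c_*(d,p,L)>0$ such that*
$$\lim_{h\to0}h^\beta X_h(x)=\begin{cases}c_*\,f(x)^{-2(p-1)}&\text{for ε-graphs},\\ c_*\,f(x)^{-\beta/d}&\text{for nearest neighbor graphs}.\end{cases}$$

The proof is in the supplement.

For ε-graphs, $\Lambda$ depends on the bounds on $f$ but not on the shape of $\Omega$. Suppose two clusters are joined by a neck of fixed length and shrinking width, with $f$ between fixed positive bounds. By Part (1), $W_\ell$ stays bounded for such pairs $x,y$ within one cluster, and diverges for pairs in different clusters.

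Part (2) shows that the four-point differences determine $f$, except on nearest neighbor graphs with $p=p^*$. In that case $w\equiv1$, so the entire function $W_\ell$ depends on $\Omega$ alone.

## 6 Related results

### 6.1 Limits of resistances

El Alaoui et al. (2016) located the transition for $q$-Laplacian regularization at $q=d$, which corresponds to $p=p^*$. Slepčev and Thorpe (2019) proved that minimizers on ε-graphs retain their labels if $n\varepsilon^q\to0$ and forget them if $n\varepsilon^q\to\infty$. The critical exponent and the role of $n\varepsilon^q$ are thus known for minimizers, and their work essentially contains Theorem 3(2) for ε-graphs with $n\varepsilon^q\to0$.

On $\mathbb Z^d$ the order of the p-resistance is known (see Benjamini and Rossignol, 2008). Cosco et al. (2021) found the leading constant in the critical case. Theorem 2 adds uniformity over graph constructions and degrees, and the exact order of the error in the degree approximation.

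For $p=2$, expression (1) is a combination of values of the graph Green function. Bungert et al. (2024) proved $\ell^1$ convergence of such functions, with rates, for bandwidths well above the connectivity scale. Bhattacharjee et al. (2023) obtained a nontrivial limit for $p=2$ and a fixed kernel by replacing points with fixed regions.

To our knowledge, Theorems 3(1) and 5 are new. We know of no earlier two-point limit for nonlinear p-resistances with $p\ge p^*$.

### 6.2 Origin of the tools

The renormalization defining $W_\ell$ follows the classical idea of the reduced modulus. Lemma 9 adapts the methods of De Giorgi and Moser to unbounded degrees; for bounded degrees see Holopainen and Soardi (1997). Quotients of singular solutions are a known tool in continuum uniqueness theorems, for example in Kichenassamy and Véron (1986) and the recent preprint arXiv:2612.06665. The weight $f^{1-q/d}$ is also known for nearest neighbor constructions (see Shi and Burger, 2024).

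## 7 Conclusions

The phase transition occurs exactly at $p^*$, and it concerns the size of additive one-point terms. Once these are removed, the p-resistance has an informative limit for every $p>1$. The choice $p=p^*$ calls for caution: the raw distance is degenerate there, and on nearest neighbor graphs even the corrected limit ignores the density.

Our results concern interior points, and Theorem 3 comes without a rate in $n$. Rates, boundary points and random graphs of bounded degree are natural next questions.

---

# Supplementary material

Until the proof of Proposition 6, we rescale lengths so that $r=1$. A bound $Ck^{-\beta}$ on $\widehat R$ at radius $k=\ell/r$ then corresponds to the bound $C\kappa_n\ell^{-\beta}$ on $R_p$. We often use
$$d-q=\beta(q-1),\qquad (1+\beta)(q-1)=d-1.$$

Let $D(x,y)$ be the sup-distance between the indices of the cells of $x$ and $y$. Define boxes and annuli by
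$$Q(x,k)=\{y\in V: D(x,y)\le k\},\qquad A(x,k)=Q(x,4k)\setminus Q(x,k).$$
A box is *regular* if all its cells lie in $\Omega$. We write $\operatorname{av}_S$ for the average over $S$. Unless stated otherwise, constants depend only on $d,p,\Lambda$, and "large" means larger than such a constant.

We use two elementary inequalities:
$$\psi(a-b)\ge(a/2)^{q-1}-2|b|^{q-1}\qquad(a\ge0),\tag{5}$$
$$|\psi(a)-\psi(b)|\asymp(|a|+|b|)^{q-2}|a-b|.\tag{6}$$
For (5), distinguish $b\le a/2$ from $b>a/2$. Expressions like the right side of (6) are read as zero when $a=b=0$.

## Local estimates

**Lemma 8 (Poincaré inequality).** *Let $k$ be large. Let $S$ be a regular box $Q(x,k)$, or an annulus $A(x,k)$ with $Q(x,4k)$ regular. Then for every function $u$,*
$$\operatorname{av}_{y,z\in S}|u(y)-u(z)|^q\le Ck^{q-d}\,\mathcal E(u;S).$$

*Proof.* First let $S$ be a rectangle of cells with sides of order $k$. Two vertices in one cell are joined directly. Otherwise, join their cells by changing one coordinate after another, and choose a uniform vertex in each intermediate cell.

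These paths have length $O(k)$. Each pair of neighboring cells is used by $O(k^{d+1})$ of the $\asymp k^{2d}$ pairs of cells. After averaging, each step is uniform on the $\asymp\tau^2$ edges between its two cells. Hölder's inequality gives the factor $k^{q-1}k^{d+1}k^{-2d}=k^{q-d}$.

An annulus is a union of $2d$ such rectangles. Any two that are not opposite overlap in a fixed fraction of it. Since $d\ge2$, the triangle inequality finishes the proof. □

In the next lemma, a function is called subharmonic on a box if it is subharmonic at each vertex of the box whose neighbors all lie in the box.

**Lemma 9 (Regularity, uniformly in the degree).** *Let $k$ be large and let the boxes below be regular.*

(a) *If $z\ge0$ is subharmonic on $Q(x,k)$, then $z(x)^q\le C\operatorname{av}_{Q(x,k)}z^q$.*

(b) *If $u\ge0$ is superharmonic on $Q(x,4k)$ and $u\ge1$ on a fraction $\theta>0$ of $Q(x,k)$, then $u\ge c(\theta)>0$ on $Q(x,k)$.*

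(c) *There is $\alpha>0$ such that, if $u$ is harmonic on $Q(x,k)$ and $1\le j\le k$,*
$$\operatorname{osc}_{Q(x,j)}u\le C(j/k)^\alpha\operatorname{osc}_{Q(x,k)}u.$$

*Proof.* (a) Take a cutoff $\chi$ equal to $1$ on $Q(x,k/2)$ and to $0$ off $Q(x,3k/4)$, with $|\nabla\chi|\le C/k$. Let a bar denote the maximum over the endpoints of an edge. The product rule and Young's inequality give
$$\psi(\nabla z)\nabla(\chi^qz)\ge\bar\chi^q|\nabla z|^q-q\bar\chi^{q-1}|\nabla z|^{q-1}\bar z|\nabla\chi|\ge\tfrac12\bar\chi^q|\nabla z|^q-C\bar z^q|\nabla\chi|^q.$$
The left side has nonpositive sum, so
$$\mathcal E(z;Q(x,k/2))\le Ck^{d-q}\operatorname{av}_{Q(x,k)}z^q.\tag{7}$$

For a constant $M$ to be chosen, put $k_i=4^{-i}k$, $b_0=0$ and
$$z_i=(z-b_i)_+,\qquad N_i^q=\operatorname{av}_{Q(x,k_i)}z_i^q,\qquad b_{i+1}=b_i+MN_i.$$
By Chebyshev's inequality, $z_{i+1}$ is nonzero on a fraction at most $M^{-q}$ of $Q(x,k_i)$. Cover $Q(x,k_{i+1})$, with bounded overlap, by boxes of radius $\eta k_i$ inside $Q(x,k_i/2)$. If $M$ is large in terms of $\eta$, then $z_{i+1}$ vanishes on at least half of each small box. Lemma 8 on these boxes, followed by (7), gives
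$$N_{i+1}^q\le C\eta^qk_i^{q-d}\,\mathcal E(z_{i+1};Q(x,k_i/2))\le C\eta^qN_i^q.$$
Fix $\eta$ so that $N_{i+1}\le N_i/2$, and then fix $M$.

This step is valid while $k_i$ exceeds a large constant. At the first index $I$ where this fails, $Q(x,k_I)$ has $O(\tau)$ vertices and still contains all neighbors of $x$. Subharmonicity of $z_I$ at $x$, inequality (5) and $d_x\asymp\tau$ give $z_I(x)\le CN_I$. Hence $z(x)\le(2M+C)N_0$.

(b) By adding a constant and letting it tend to zero, we may assume $u>0$. Take $\chi$ as above, for the box $Q(x,4k)$, and test with $\chi^qu^{1-q}$. Consider an edge $(y,y')$ with $u(y)=\lambda u(y')$ and $\lambda\ge1$, and put $b=1-1/\lambda$. Its term is
$$b^{q-1}\big(\chi(y)^q-\chi(y')^q\big)-\chi(y')^q\,b^{q-1}(\lambda^{q-1}-1).$$
For any $\eta>0$, the first summand is at most $\eta b^q\chi(y')^q+C_\eta|\nabla\chi|^q$. Also $b\le\log\lambda$ and $b^{q-1}(\lambda^{q-1}-1)\ge c(\log\lambda)^q$. The terms have nonnegative sum, so
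$$\mathcal E(\log u;Q(x,2k))\le Ck^{d-q}.$$

A nondecreasing convex function of a subharmonic function is subharmonic, by the tangent line inequality and the monotonicity and homogeneity of $\psi$. Thus $z=(-\log u)_+$ is subharmonic. It vanishes on a fraction $c\theta$ of $Q(x,2k)$, so Lemma 8 gives $\operatorname{av}_{Q(x,2k)}z^q\le C/\theta$. Now apply (a) on $Q(y,k)$ for each $y\in Q(x,k)$.

(c) Let $m$ and $M$ be the extreme values of $u$ on $Q(x,4j)$, with $j$ large. One of $u-m$ and $M-u$ is at least $(M-m)/2$ on half of $Q(x,j)$. By (b), $\operatorname{osc}_{Q(x,j)}u\le(1-c)(M-m)$. Iterate. □

**Lemma 10 (The scale of one edge).** *Let $u$ be the potential of $(\mu,\nu)$. Fix a median of $u$ on each cell, and let $m(x)$ be the one for the cell of $x$. If $Q(x,2\Lambda+2)$ is regular, then*
$$|m(x)-m(y)|\le C\ \text{ for }y\sim x,\qquad |u(x)-m(x)|^{q-1}\le C\big(1+\tau|\mu(x)-\nu(x)|\big).$$

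*Proof.* Let $P,P'$ be cells of this box that are equal or share a face, and let $m$ be the median on $P$. Each $y\in P'$ with $u(y)>m$ is joined to at least $\tau/(2\Lambda)$ vertices where $u\le m$. The same holds with the inequalities reversed. Proposition 4(b) with $\theta=0$, applied to $\pm u$, gives
$$\sum_{y\in P'}|u(y)-m|^{q-1}\le C\tau.$$
So medians of neighboring cells differ by at most $C$, and $\sum_{y\sim x}|u(y)-m(x)|^{q-1}\le C\tau$. Now apply (5), with $a=|u(x)-m(x)|$, in the equation $\sum_{y\sim x}\psi(u(x)-u(y))=\tau^2(\mu(x)-\nu(x))$. □

For a center $s$ and large $j$, write $A_j=A(s,j)$. Let $\phi_j$ be a cutoff equal to $1$ on $Q(s,2j)$ and to $0$ off $Q(s,3j)$, with $|\nabla\phi_j|\le C/j$. Its gradient lives on edges inside $A_j$, and $\mathcal E(\phi_j)\le Cj^{d-q}$.

**Lemma 11 (Annuli).** *Let $j$ be large and $Q(s,8j)$ regular. Let $u$ be a potential with no poles in $Q(s,8j)\setminus Q(s,j/2)$.*

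(a) *We have $\mathcal E(u;A_j)\le\operatorname{osc}_{A_j}u\le Cj^{-\beta}$.*

(b) *If the source lies in $Q(s,j/2)$ and the sink outside $Q(s,8j)$, then $\mathcal E(u;A_j)\ge cj^{-\beta}$.*

(c) *If, in addition, $Q(s,20j)$ is regular and $u$ is nonnegative and superharmonic there, then $u\ge cj^{-\beta}$ on $A_j$.*

*Proof.* Call $(y,k)$ admissible if $k$ is large and $Q(y,2k)$ is regular and free of poles. We claim that then
$$\operatorname{osc}_{Q(y,k)}u\le Ck^{-\beta}.\tag{8}$$
Let $M<\infty$ be the supremum of $k^\beta\operatorname{osc}_{Q(y,k)}u$ over admissible pairs. For $k$ below any fixed constant, Lemma 10 bounds this quantity.

For larger $k$, let $y_+$ and $y_-$ be a maximum and a minimum point of $u$ in $Q(y,k)$. The pairs $(y_\pm,k/2)$ are admissible. By Lemma 9(c), there is a constant $\eta>0$ such that $u$ oscillates by at most $Mk^{-\beta}/4$ on each box $Q(y_\pm,\eta k)$. Put
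$$b=u(y_+)-Mk^{-\beta}/4,\qquad a=u(y_-)+Mk^{-\beta}/4.$$
If $b>a$, the truncation of $u$ to $[a,b]$ takes each of the values $a$ and $b$ on a fixed fraction of $Q(y,2k)$. Lemma 8 and Proposition 4(a) give $(b-a)^q\le Ck^{q-d}(b-a)$. So in every case $b-a\le Ck^{-\beta}$. This yields $M\le M/2+C$ and proves (8).

For (a), cover $A_j$ by a bounded chain of overlapping admissible boxes of radius $j/4$, and use Proposition 4(a).

For (b), test (3) with $\phi_j$. This gives $1\le\mathcal E(u;A_j)^{1/p}\mathcal E(\phi_j)^{1/q}$.

For (c), parts (a) and (b) give a vertex $y\in A_j$ with $u(y)\ge cj^{-\beta}$. By (8) and Lemma 9(c), $u\ge cj^{-\beta}/2$ on a box $Q(y,c'j)\subset Q(s,5j)$. Apply Lemma 9(b) with $k=5j$. □

## Proof of Theorem 2

Here constants may also depend on $C_0$, $K$ and $\Omega$. Let $u$ be the potential from $s$ to $t$, and put $h=D(s,t)$ and $H(h)=\sum_{1\le k\le h}k^{-1-\beta}$. Choose $c_1>0$ so that $Q(s,8c_1h)$ and $Q(t,8c_1h)$ are regular and disjoint. Summing $j^{-\beta}$ over a geometric progression from a large constant up to $c_1h$ gives a quantity of order $H(h)$.

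*The local part.* By Jensen's inequality, the edges at $s$ cost at least $d_s^{1-p}\asymp\tau^{1-p}$. The same holds at $t$. By Lemma 10, the optimal flow is at most $C/\tau$ on these edges. It is at most $C/\tau^2$ on the other $O(\tau^2)$ local edges. Hence
$$d_s^{1-p}+d_t^{1-p}\le R_p^{local}\le C\tau^{1-p}+C\tau^{2-2p}\le C\tau^{1-p}.$$

*The lower bound.* Take $j=4^ik_0\le c_1h$, where $k_0$ is a large constant. The annuli $A(s,j)$ are disjoint and avoid both local neighborhoods. Lemma 11(b) gives
$$R_p-d_s^{1-p}-d_t^{1-p}\ge R_p^{global}\ge c\,\tau^{-2(p-1)}H(h).$$

*The upper bound.* Put $\sigma_s=(\tau^2/d_s)^{p-1}$. Since $\sum_{y\sim s}\psi(u(s)-u(y))=\tau^2$, some neighbor $s'$ of $s$ satisfies $u(s)-u(s')\le\sigma_s$. Choose $t'$ in the same way. Then
$$\widehat R(s,t)-\sigma_s-\sigma_t\le u(s')-u(t').\tag{9}$$
Use Lemma 10 at bounded distance from $s$, and Lemma 11(a) on overlapping dyadic annuli. For large $k\le c_1h$ this gives $|u-u(s')|\le CH(k)$ on $Q(s,4k)\setminus\{s\}$. The same holds at $t$.

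The annuli $A(s,c_1h)$ and $A(t,c_1h)$ are linked by a bounded chain of admissible boxes with radius of order $h$. If $s,t$ are close compared with $\operatorname{dist}(K,\partial\Omega)$, follow the segment between them. Otherwise follow a path in a fixed compact connected subset of $\Omega$, from its last exit from $Q(s,2c_1h)$ to its next entry into $Q(t,2c_1h)$. By (8), the chain adds at most $Ch^{-\beta}\le CH(h)$. So the right side of (9) is at most $CH(h)$.

The table follows from $\tau\asymp nr^d$ and the fact that $H(h)$ is of order $h^{-\beta}$, $\log h$ or $1$ according as $\beta<0$, $\beta=0$ or $\beta>0$. □

We record a by-product. If $\beta<0$ and $k\le c_1h$ is large, then
$$0\le\widehat R(s,t)-\sigma_s-\sigma_t-\widehat R\big(B(s,k),B(t,k)\big)\le Ck^{-\beta}.\tag{10}$$
For the lower bound, add $\sigma_s\mathbf 1_s-\sigma_t\mathbf 1_t$ to the maximizer for the two balls and use (2). For the upper bound, note that $u\ge u(s')-Ck^{-\beta}$ on $B(s,k)$ and $u\le u(t')+Ck^{-\beta}$ on $B(t,k)$. Then combine Proposition 4(f) with (9).

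## Proof of Theorem 5

The main step is to show that a potential forgets the shape of its source.

**Proposition 12.** *Let $k$ and $\ell/k$ be large, and let $Q(s,\ell)$ be regular. Let $u,v$ be potentials with sources in $Q(s,k)$ and a common sink outside $Q(s,\ell)$. Then*
$$\operatorname{osc}_{V\setminus Q(s,\ell)}(u-v)\le C\ell^{-\beta}(\log(\ell/k))^{-\gamma}.$$

*Proof.* Lemma 11(a) and (b) apply to $u$ and $v$ for $2k\le j\le\ell/8$. On the edges inside $A_j$ put
$$\xi=j^{1+\beta}\nabla u,\qquad\zeta=j^{1+\beta}\nabla v,\qquad Z=|\xi|+|\zeta|,\qquad[Y]_j=j^{-d}\sum\nolimits'_{e\subset A_j}Y(e).$$
Then $[1]_j\le C$, $[Z^q]_j\le C$ and $\psi(\nabla u)=j^{1-d}\psi(\xi)$. We measure the discrepancy of the two flows by
$$\Delta_j=\big[\,|\psi(\xi)-\psi(\zeta)|\,\big]_j\le C.$$

*Step 1: two inequalities.* If $0\le g\le CZ$, then both $g^q$ and $(Z^{q-2}g)^p$ are at most $CZ^{q-1}g$. By Cauchy–Schwarz,
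$$[g^q]_j+\big[(Z^{q-2}g)^p\big]_j\le C\,[Z^{q-2}g^2]_j^{1/2}.\tag{11}$$

Next let $\Phi$ be nondecreasing, with $|\Phi(u-v)|\le b$ on $A_j$. Test the difference of the equations (3) with $(1-\phi_j)\Phi(u-v)$. The right side vanishes, because the sinks agree and $\phi_j=1$ on both sources. In the product rule, the terms containing $\nabla\Phi(u-v)$ are nonnegative. The terms containing $\nabla\phi_j$ have absolute sum at most $Cb\Delta_j$. Therefore
$$\sum\nolimits'_{e\subset V\setminus Q(s,3j)}|\psi(\nabla u)-\psi(\nabla v)|\,|\nabla\Phi(u-v)|\le Cb\,\Delta_j.\tag{12}$$

*Step 2: a good annulus.* Let $\mathcal J$ be the set of radii $8k\cdot4^i\le\ell/40$ with $i\ge0$, and let $J=|\mathcal J|\asymp\log(\ell/k)$. The corresponding annuli are disjoint. We claim that
$$\Delta_j\le CJ^{-\gamma_1}\quad\text{for some }j\in\mathcal J,\qquad\text{where }\gamma_1=\frac1{2\max(p,q)}.\tag{13}$$

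*Case $\beta\le0$.* Use (12) at radius $2k$, with $\Phi(a)=a-a_0$ and $a_0$ a value of $u-v$ on $A_{2k}$. Here $b\le Ck^{-\beta}$. With $g=|\xi-\zeta|$, inequality (6) gives
$$\sum_{j\in\mathcal J}j^{-\beta}[Z^{q-2}g^2]_j\le Ck^{-\beta}.$$
Since $j^{-\beta}\ge k^{-\beta}$, some $j$ has $[Z^{q-2}g^2]_j\le C/J$. Now (6), (11) and Hölder's inequality give (13).

*Case $\beta>0$.* Add constants so that $u$ and $v$ both have minimum $0$ on $A_{\ell/8}$. By Proposition 4(c), they are nonnegative on $Q(s,\ell/2)$. Summing Lemma 11(a) over dyadic annuli gives $u,v\le Cj^{-\beta}$ on $A_j$. Lemma 11(c) gives the matching lower bound for $j\in\mathcal J$. So $\lambda=u/v$ lies in a fixed interval $[1/C_1,C_1]$ on all these annuli.

Let $e=(x,y)\subset A_j$, and let $\theta$ lie between $\lambda(x)$ and $\lambda(y)$. Then
$$\nabla u-\theta\nabla v=v(x)\big(\lambda(x)-\theta\big)+v(y)\big(\theta-\lambda(y)\big),$$
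and the two summands have the same sign. With $g=j|\nabla\lambda|$, this gives $|\xi-\theta\zeta|\asymp g$. Hence $g\le CZ$, and by (6),
$$|\psi(\xi)-\psi(\theta\zeta)|\asymp Z^{q-2}g.\tag{14}$$

The edge $e$ leaves the set $\{u-\theta v>0\}$ for every $\theta$ strictly between $\lambda(x)$ and $\lambda(y)$. These $\theta$ form an interval of length $g/j$. Integrating Proposition 4(b) over $\theta\in[1/C_1,C_1]$ and using (14) therefore yields
$$\sum_{j\in\mathcal J}[Z^{q-2}g^2]_j\le C.$$

Choose $j$ whose term is at most $C/J$, and let $\bar\lambda=\operatorname{av}_{A_j}\lambda$. By Lemma 8 and (11),
$$\operatorname{av}_{A_j}|\lambda-\bar\lambda|^q\le C[g^q]_j\le CJ^{-1/2}.$$
Taking $\theta=\lambda(x)$ in (14), we have on each edge
$$|\psi(\xi)-\bar\lambda^{q-1}\psi(\zeta)|\le CZ^{q-2}g+C|\lambda(x)-\bar\lambda|\,|\zeta|^{q-1}.$$
Hölder's inequality, (11) and the degree bound $d_x\le C\tau$ now give
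$$\big[\,|\psi(\xi)-\bar\lambda^{q-1}\psi(\zeta)|\,\big]_j\le CJ^{-\gamma_1}.\tag{15}$$
Testing (3) with $\phi_j$ shows that $[\psi(\xi)\,j\nabla\phi_j]_j=[\psi(\zeta)\,j\nabla\phi_j]_j=1$. So (15) implies $|1-\bar\lambda^{q-1}|\le CJ^{-\gamma_1}$. Together with (15), this proves (13).

*Step 3: passing to the outer scale.* On $A_{\ell/8}$, the values of $u-v$ lie in an interval $[a_0,a_0+b]$ with $b\le C\ell^{-\beta}$. Apply (12) at the good radius $j$, with $\Phi(a)=\min(b,(a-a_0)_+)$. Since $3j<\ell/8$, we obtain
$$[Z^{q-2}|\xi-\zeta|^2]_{\ell/8}\le C\Delta_j.$$
By (11) and Lemma 8, there is a constant $a_1$ with
$$\operatorname{av}_{A_{\ell/8}}|u-v-a_1|^q\le C\ell^{-\beta q}J^{-\gamma_1/2}.$$

Let $y$ lie in the shell $Q(s,3\ell/8)\setminus Q(s,\ell/4)$. Then $Q(y,\ell/8)\subset A_{\ell/8}$, so Lemma 9(c) applies there to $u$ and to $v$. Compare the value at $y$ with the average over $Q(y,\eta\ell)$, where $1/\ell\le\eta\le1/8$:
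$$|u(y)-v(y)-a_1|\le C\ell^{-\beta}\big(\eta^\alpha+\eta^{-d/q}J^{-\gamma_1/(2q)}\big).$$
Take $\eta=J^{-\gamma_1/(4d)}$, which is allowed because $J$ is large and $J\le C\log\ell$. The right side is then at most $C\ell^{-\beta}J^{-\gamma}$ for some $\gamma>0$. Proposition 4(c) extends this bound from the shell to $V\setminus Q(s,3\ell/8)$. □

To deduce Theorem 5, enclose the inner ball in a box $Q(s,k)$ and inscribe a concentric regular box $Q(s,\ell)$ in the outer ball. This changes the radii by constant factors. Let $\omega$ be the bound in Proposition 12.

Let $\mu,\mu_0$ be probability measures on the inner box, and let $\nu,\nu_0$ be probability measures outside the outer box. Integrating Proposition 4(d) along the segment from $\nu_0$ to $\nu$ gives
$$\big|\widehat R(\mu,\nu)-\widehat R(\mu,\nu_0)-\widehat R(\mu_0,\nu)+\widehat R(\mu_0,\nu_0)\big|\le p\,\omega.$$
Fix $\mu_0$ and $\nu_0$, and minimize over $\mu$ on $S$ and $\nu$ on $T$. By Proposition 4(e), $\widehat R(S,T)$ is within $p\omega$ of a function of $S$ plus a function of $T$. Such functions cancel in the four-term difference, which is therefore at most $4p\omega$ in absolute value. □

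## Two estimates for escape resistances

Write $a_k(s)=\widehat R(s,V\setminus B(s,k))$.

**Lemma 13.** *There are constants $C,c>0$ such that the following holds.*

(a) *If $k$ is large and $B(s,Ck)$, $B(t,Ck)$ are disjoint subsets of $\Omega$, then*
$$0\le\widehat R(s,t)-a_k(s)-a_k(t)-\widehat R\big(B(s,2k),B(t,2k)\big)\le Ck^{-\beta}.$$

(b) *If $h=D(s,t)$ and $\ell/h$ are large and $B(s,C\ell)\subset\Omega$, then*
$$a_\ell(s)+a_\ell(t)-\widehat R(s,t)\ge ch^{-\beta}.$$

*Proof.* Let $u$ be the potential from $s$ to $t$. By Proposition 4(c), its maximum is at $s$ and its minimum is at $t$.

(a) The lower bound is the series law. For the upper bound, let $m_s\le M_s$ be the extreme values of $u$ on $B(s,3k)\setminus B(s,k)$, and define $m_t\le M_t$ likewise. By Lemma 11(a), both gaps are at most $Ck^{-\beta}$.

By Proposition 4(c), $u\le M_s$ off $B(s,k)$ and $u\ge m_s$ on $B(s,3k)$. The symmetric statements hold at $t$. Proposition 4(f) gives
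$$a_k(s)\ge u(s)-M_s,\qquad a_k(t)\ge m_t-u(t),\qquad\widehat R\big(B(s,2k),B(t,2k)\big)\ge m_s-M_t.$$
Add the three inequalities.

(b) *Case $\beta\le0$.* Use (a) with $k$ a small multiple of $h$. By Lemma 8 on $Q(s,2h)$, the resistance between the two balls is at most $Ch^{-\beta}$. So
$$\widehat R(s,t)\le a_k(s)+a_k(t)+Ch^{-\beta}.$$
To the maximizer for $a_k(s)$, add $\eta j^{-\beta}\phi_j$ for every $j=4^ih$, $i\ge0$, with $Q(s,4j)\subset B(s,\ell)$. Each term raises the objective by at least $(p\eta-C\eta^q)j^{-\beta}$. With $\eta$ a small constant, this gives
$$a_\ell(s)\ge a_k(s)+ch^{-\beta}\log(\ell/h).$$
The same holds at $t$, and the claim follows for large $\ell/h$.

*Case $\beta>0$.* Choose $k\asymp\ell$ with $Q(s,k)\subset B(s,\ell)\cap B(t,\ell)$. Let $m\le M$ be the extreme values of $u$ on $A(s,k)$. Then $M-m\le C\ell^{-\beta}$, and $m\le u\le M$ off $Q(s,k)$. So $z_s=(u-M)_+$ and $z_t=(m-u)_+$ are competitors for $a_\ell(s)$ and $a_\ell(t)$. Their deficits
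$$I_x=a_\ell(x)-\big(pz_x(x)-(p-1)\mathcal E(z_x)\big),\qquad x\in\{s,t\},$$
are nonnegative. Proposition 4(a) gives $\mathcal E(z_x)\le z_x(x)$, so
$$a_\ell(s)+a_\ell(t)-\widehat R(s,t)\ge I_s+I_t-C\ell^{-\beta}.\tag{16}$$

Since $z_sz_t=0$, one of these functions, say $z=z_x$, vanishes on at least half of $A=A(s,2h)$. Let $g$ be the maximizer for $a_\ell(x)$, and put $b=\min_Ag$ and $O=V\setminus Q(s,2h)$. Lemma 11 gives $b\ge ch^{-\beta}$ and $\max_Ag\le Cb$. By Proposition 4(c) and (a), $\mathcal E(g;O)\le Cb$.

The function $(g-z)_+$ has average at least $b/2$ on $A$, and vanishes on $A(s,j)$ for $j\ge2\ell$. Compare its averages on successive dyadic annuli using Lemma 8. Since $q<d$, the resulting series is geometric, and
$$b\le C\big(h^{q-d}\mathcal E(g-z;O)\big)^{1/q}.$$
Hence $\mathcal E(g-z;O)\ge cb^qh^{d-q}\ge cb$.

Let $\mathcal B(a',a)=|a'|^q-|a|^q-q\psi(a)(a'-a)\ge0$. Equation (3) for $g$ shows that
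$$I_x=(p-1)\sum\nolimits'\mathcal B(\nabla z,\nabla g).$$
By strict convexity and homogeneity, $|a'-a|^q\le\eta|a|^q+C_\eta\mathcal B(a',a)$ for every $\eta>0$. Thus $cb\le C\eta b+C_\eta I_x$. Taking $\eta$ small gives $I_x\ge ch^{-\beta}$. Insert this in (16) and take $\ell/h$ large. □

## Proof of Proposition 6

We return to the original unit of length. Let $I$ be the infimum in the definition of $\mathcal R(S,T)$. It is finite, and it is positive by the Poincaré inequality in $\Omega$. By Proposition 4(e), we must show that
$$I_n:=\kappa_n^{q-1}\min\Big\{\sum_e|\nabla u|^q\;\Big|\;u|_{S_n}=1,\ u|_{T_n}=0\Big\}\longrightarrow I.$$
In the random models, $\kappa_n^{q-1}=(n^2\varepsilon^{d+q})^{-1}$.

*Upper bound.* All boundaries are Lipschitz, so $I$ can be computed using functions $\varphi\in C^1(\mathbb R^d)$ that equal $1$ near $\overline S$ and $0$ near $\overline T$. Such a function is admissible for $I_n$ when $n$ is large. By (4) and Taylor's formula, its normalized energy converges to
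$$\frac12\int_\Omega f(x)^2\int_{|z|\le\rho(x)}|z\cdot\nabla\varphi(x)|^q\,dz\,dx=\int_\Omega F(x,\nabla\varphi)\,dx.$$
A boundary strip contributes in the limit at most a constant times its volume, by general assumptions 1 and 3.

*Lower bound.* Fix $\eta$. Let $\bar u_n$ be the piecewise constant function obtained by averaging the minimizer over each cube of side $\eta\varepsilon$, with value zero on empty cubes. It takes values in $[0,1]$. Along a subsequence realizing $\liminf I_n$, it converges weak-* in $L^\infty(\Omega)$ to some $\varphi$ with $\varphi|_S=1$ and $\varphi|_T=0$.

Let $U$ be open with $\overline U\subset\Omega$. For $z\in\eta\mathbb Z^d$, put $U_z=\{x\in U:\rho(x)>|z|+3\sqrt d\,\eta\}$. For large $n$ and $x\in U_z$, the cubes containing $x$ and $x+\varepsilon z$ are completely joined. Jensen's inequality and (4) give
$$I_n\ge\frac{1-o(1)}2\sum_z\eta^d\int_{U_z}f(x)^2\,\Big|\frac{\bar u_n(x+\varepsilon z)-\bar u_n(x)}{\varepsilon}\Big|^qdx.$$
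The difference quotients converge to $z\cdot\nabla\varphi$ as distributions. Weak lower semicontinuity, followed by evaluation of the Riemann sum in $z$, gives
$$\liminf I_n\ge(1-C\eta)\int_UF(x,\nabla\varphi)\,dx.$$
Letting $U\uparrow\Omega$ yields $\liminf I_n\ge(1-C\eta)I$. Now let $\eta\to0$.

For the lattice, $\kappa_n^{q-1}=\varepsilon^{d-q}$. The same two arguments apply with one vertex per cube and with $z$ ranging over the $d$ coordinate vectors. □

## Proof of Theorem 7

*Part (1).* Pass to the limit in Lemma 13(a), using Theorem 3 and Proposition 6.

*Part (2).* Take $\ell=Lh/4$. By the series law,
$$R_p(s_1,s_3)+R_p(s_2,s_4)\ge\sum_{i=1}^4R^{esc}_\ell(s_i).$$
For large $L$ and small $h$, Lemma 13(b) applies to the pairs $(s_1,s_2)$ and $(s_3,s_4)$. This gives $X_h(x)\ge ch^{-\beta}$.

Now consider the random models, and write the four points as $x+hz_i$. Each vertex occurs twice in (1), with opposite signs. So Theorem 5 lets us replace the vertices, one at a time, by balls of radius $\eta h$. By Proposition 6, $X_h(x)$ differs by at most $Ch^{-\beta}(\log(1/\eta))^{-\gamma}$ from the same signed sum of the numbers
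$$\mathcal R\big(B(x+hz_i,\eta h),\,B(x+hz_j,\eta h)\big).$$
By a change of variables, $h^\beta$ times this number equals
$$\Big(\inf_\varphi\int_{(\Omega-x)/h}\sigma\,w(x+hz)\,|\nabla\varphi|^q\,dz\Big)^{1-p},$$
where $0\le\varphi\le1$, $\varphi=1$ on $B(z_i,\eta)$ and $\varphi=0$ on $B(z_j,\eta)$.

As $h\to0$, this infimum tends to $w(x)$ times the corresponding infimum on $\mathbb R^d$ with $w\equiv1$, which is positive. One inequality follows by restricting a competitor on $\mathbb R^d$ and using dominated convergence. The other follows from local weak compactness and lower semicontinuity.

Hence there are numbers $c_\eta$, depending only on $d,p,L,\eta$, such that
$$\limsup_{h\to0}\big|h^\beta X_h(x)-c_\eta\,w(x)^{1-p}\big|\le C(\log(1/\eta))^{-\gamma}.$$
Letting $\eta\to0$ shows that $c_*=\lim c_\eta$ exists and that $h^\beta X_h(x)\to c_*w(x)^{1-p}$. The lower bound above gives $c_*>0$. Finally, $w^{1-p}$ equals $f^{-2(p-1)}$ for ε-graphs and $f^{-\beta/d}$ for nearest neighbor graphs. □
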